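# MultiSwitch: How Many Switches Does Federated Region Classification Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base stations (BSs) that authenticate a transmitter by classifying its region of origin can make up for scarce channel measurements by training together. FedSwitch does this with one switch, from network-wide averaging to local fine-tuning. We determine how many switches are needed when the classifiers of different BSs decorrelate with distance. Consider $K$ BSs in the plane with exponential spatial correlation, and protocols that average over $L$ nested tiers of cells and hence switch $L$ times. We prove that the best worst-case ratio between their detection regret and that of the optimal centralized learner is $K^{1/(3L)}$, up to a factor $O(L^2)$. One switch therefore costs a factor $K^{1/3}$, whatever the switching rule, and order $\log K/\log\log K$ tiers are necessary and sufficient for a polylogarithmic loss. The upper bound is attained by MultiSwitch, whose schedule does not depend on the channel distributions. It follows from a distribution-free oracle inequality for protocols that interleave local cross-entropy steps with random mixing.

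## I. Introduction

A BS can check a claimed transmitter location by classifying the region from which the signal arrives. Labeled channel measurements are scarce, so the BSs benefit from sharing what they learn. Their propagation conditions differ, so each also needs its own classifier.

Piana, Rini and Tomasin [1] address this tension with FedSwitch, which runs federated averaging (FedAvg) and moves to fine-tuning when the training loss stagnates. Their experiments show that a shared model deteriorates as the BSs move apart. Their analysis bounds the optimization error of the first phase and the detection loss of a pooled test with known distributions. It leaves open how close the trained detectors come to the best ones that the same data allow.

We answer this question for spatially correlated BSs. Different features are best shared over different distances, while one switch offers only two choices: the whole network or a single BS. We quantify the resulting loss and the rate at which further switches remove it.

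**Relevant Literature:**

*Region Verification.* Sufficiently rich learned classifiers approach the Neyman–Pearson (NP) test as the training set grows [2]. We bound the gap to that test at every sample size.

*Personalized Federated Learning.* For strongly convex losses, either FedAvg or local training is minimax optimal, depending on the heterogeneity level [3]. In an asymptotic linear model, fine-tuning a pooled solution matches more elaborate methods [4]. Design-dependent optimal rates for Gaussian regression tasks are given in [5]. In these works the clients scatter around one center and have no geometry.

*Hierarchies and Graphs.* Multi-tier FedAvg was proposed to save communication [6]. Decentralized gradient descent minimizes a Laplacian-penalized loss [7], and randomly alternating local steps with partial averaging minimizes a mean-regularized one [8]. Our view of communication as regularization comes from these two papers. Explicit graph penalties are surveyed in [9] and analyzed for large-dimensional least squares in [10]. We know of no earlier result on the number of tiers that statistical optimality requires.

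*Early Stopping.* On a single machine, early-stopped gradient flow for least squares is within a factor 1.22 of the Bayes risk [11]. Logistic regression is treated for Gaussian designs in [12] and for fixed designs in [13]. Our Lemma 1 extends the basic inequality used in [12], [13] to networks. We also use localized PAC-Bayes bounds [14], [15] and the van Trees argument [16].

**Contributions:**

- Secs. III and IV – **Mixing protocols and MultiSwitch.** We associate a covariance matrix with each mixing protocol and use it to design an $L$-tier schedule.
- Sec. V, Th. 1 – **Oracle inequality.** We bound the detection regret of every mixing protocol under arbitrary channel distributions. A determinant inequality (Lemma 2) removes the usual logarithm of the sample size.
- Sec. V, Th. 2 – **Fundamental limit.** We determine the optimal regret, up to constants, for every correlation among the BSs.
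- Sec. V, Th. 3 – **The price of $L$ switches.** Our main result is the law $K^{1/(3L)}$. Its converse covers FedSwitch with any classifier, optimizer and switching rule.

*Notation:* $[K]=\{1,\dots,K\}$, $\|\cdot\|$ is the Euclidean or Frobenius norm, and logarithms are natural. For $X\succeq0$, let $\operatorname{df}(X)=\operatorname{tr}X(I+X)^{-1}$. This function is monotone, concave and subadditive, and is at most $\min\{\operatorname{rank}X,\operatorname{tr}X\}$.

## II. Problem Setting: Region Classification Across Space

There are $N\ge2$ regions. BS $k\in[K]$ holds $C_k\ge0$ i.i.d. pairs $(x,y)$, where $x$ is a channel observation and $y\in[N]$ is the region of origin. The datasets are independent, their distributions may differ arbitrarily, and $C=\sum_kC_k\geq 1$. We write $p_k(x)$ for the vector of conditional probabilities $p_{k,n}(x)$ of the regions at BS $k$.

### A. Performance Evaluation

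For each region $n$ and each $\tau\in(0,1)$, BS $k$ uses a test that accepts the claim "$y=n$" with probability $\delta_\tau(x)$. A false alarm (FA) rejects a true claim and a missed detection (MD) accepts a false one. With $\pi$ the probability of region $n$ and $p=p_{k,n}(x)$, the cost of the test is
$$
(1-\tau)\pi P_{\rm FA}+\tau(1-\pi)P_{\rm MD}=\mathbb E_x\big[(1-\tau)p-(p-\tau)\delta_\tau\big].
$$
The local NP test $\mathbf 1\{p\ge\tau\}$ minimizes this cost. The excess $g_{k,n}(\tau)$ over the minimum measures how far the operating point lies from a supporting line of the optimal detection-error-tradeoff (DET) curve. We define the *DET regret*
$$
\mathcal G=\sum_k\frac{C_k}{C}\sum_n\int_0^1g_{k,n}(\tau)\,d\tau .
$$
Put $\hat q_{k,n}=\int_0^1\delta_\tau\,d\tau$. Then $\int g_{k,n}\,d\tau=\mathbb E_x[p^2/2-p\hat q_{k,n}+\int\tau\delta_\tau\,d\tau]$, and $\int\tau\delta_\tau\,d\tau\ge\hat q_{k,n}^2/2$. Hence
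$$
C\,\mathcal G\ \ge\ \tfrac12\sum_kC_k\,\mathbb E_x\|p_k(x)-\hat q_k(x)\|^2. \tag{1}
$$
Equality holds for threshold tests $\delta_\tau=\mathbf 1\{\hat q_{k,n}\ge\tau\}$, as in the classical representation of the Brier score [17].

### B. Correlated Base Stations

Fix a feature map $\phi$ with values in the unit ball of $\mathbb R^m$. A model $w\in\mathbb R^{N\times m}$ predicts $q(x;w)=\operatorname{softmax}(w\phi(x))$.

Let $\Omega\succ0$ be a $K\times K$ matrix with diagonal entries at most $s^2$, where $s\ge1$. In the *$\Omega$-model*, $p_k=q(\cdot\,;w_k^\star)$. For each of the $Nm$ matrix entries, its values in $w_1^\star,\dots,w_K^\star$ form an independent $\mathcal N(0,\Omega)$ vector. The law of $x$ at each BS is arbitrary but does not depend on the $w_k^\star$. We let $\mathcal G^\star$ be the infimum of $\mathbb E\mathcal G$ over all schemes, including those that centralize the data and know $\Omega$ and the laws of $x$.

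In a *planar deployment*, $K=4^J$ and one BS lies in each square of a $\sqrt K\times\sqrt K$ grid with spacing $h_0>0$. Its position $r_k$ in that square is arbitrary. Empty sites are represented by $C_k=0$. The correlation follows the exponential law used for shadow fading [18], with distance measured in correlation lengths:
$$
\Omega_{jk}=s^2e^{-\|r_j-r_k\|}. \tag{2}
$$

## III. Learning Framework: Mixing Protocols

Let $\mathcal L_k(w)$ be the sum of the cross-entropy losses at BS $k$. For $W=(w_1,\dots,w_K)$, let $\mathcal L(W)=\sum_k\mathcal L_k(w_k)$.

A *mixing protocol* has a step size $0<\eta\le2/\max_kC_k$, a stopping probability $\varepsilon\in(0,1)$, and a random symmetric matrix $0\preceq\Gamma\preceq I$. It starts from $W=0$ and repeats the following steps.

1. Draw a fresh copy of $\Gamma$ and replace each $w_k$ by $\sum_j\Gamma_{kj}w_j$.
2. At each BS, set $w_k\leftarrow w_k-\eta\nabla\mathcal L_k(w_k)$.
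3. With probability $\varepsilon$, stop and output $\widehat W=W$.

All draws are independent of the data. BS $k$ then thresholds $q(x;\hat w_k)$. The *covariance of the protocol* is
$$
\Omega=\eta\,\big(I-(1-\varepsilon)\,\mathbb E\Gamma\big)^{-1}. \tag{3}
$$

For example, let $\Gamma$ be the network-wide average with probability $1/E$ and the identity otherwise. This is a randomized FedSwitch: rounds have $E$ local steps on average, and the steps after the last averaging are the fine-tuning. Its covariance is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. Pairwise gossip and averaging over random groups are also mixing protocols.

Every $\Omega\succ0$ is the covariance of some protocol. Take $\eta<\lambda_{\min}(\Omega)$, $\varepsilon=\eta/\lambda_{\max}(\Omega)$ and $\Gamma=(I-\eta\Omega^{-1})/(1-\varepsilon)$. In general this needs signed, position-dependent weights and network-wide communication at every step.

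## IV. Proposed Solution: MultiSwitch

MultiSwitch uses only plain averages over cells. An *$L$-tier architecture* is a sequence of powers of two $1=b_0<b_1<\dots<b_L=\sqrt K$. Tier $\ell$ divides the grid into square cells of $b_\ell^2$ BSs, with side $h_\ell=b_\ell h_0$. Let $P_\ell$ be the matrix that averages within these cells. Define
$$
a(h)=s^2\min\{1,h\},\qquad a_\ell=a(h_{\ell+1})\ \ (\ell<L),\qquad a_L=s^2,\qquad t_\ell=\sum_{i=0}^{\ell}a_ib_i^2 .
$$

**Algorithm 1 (MultiSwitch).**

1. Set $b_\ell=2^{\lfloor\ell J/L\rfloor}$. Choose $\eta<t_0$ with $\eta\le2/\max_kC_k$, and set all models to zero.
2. Each BS takes one gradient step.
3. Draw one of the following mutually exclusive actions.
   - With probability $\eta/t_L$, stop.
   - For $\ell\in[L]$, with probability $\eta/t_{\ell-1}-\eta/t_\ell$, average within each tier-$\ell$ cell.
   - Otherwise, do nothing.
4. Return to step 2.

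After the last network-wide average, collaboration is confined to the cells of tier $L-1$. It later shrinks to smaller cells, and the run ends with local fine-tuning. There are thus at most $L$ switches, and $L=1$ is the randomized FedSwitch.

To find the covariance, put $P_{L+1}=0$. The matrices $P_\ell-P_{\ell+1}$ are mutually orthogonal projections summing to $I$. Step 3 gives $(1-\varepsilon)\mathbb E\Gamma=\sum_{\ell=0}^L(1-\eta/t_\ell)(P_\ell-P_{\ell+1})$. By (3),
$$
\Omega_{\rm MS}=\sum_{\ell=0}^Lt_\ell(P_\ell-P_{\ell+1})=\sum_{\ell=0}^La_\ell b_\ell^2P_\ell . \tag{4}
$$

## V. Performance Analysis

Let $\mu$ be the measure on pairs $(k,x)$ with $\int f\,d\mu=\sum_kC_k\mathbb E_xf(k,x)$. Let $M_k=C_k\mathbb E_x[\phi\phi^\top]$ at BS $k$, and let $e_k$ be the $k$th unit vector. Given $\Omega$, define
$$
v=\Omega^{1/2}e_k\otimes\phi(x),\qquad H=\int vv^\top d\mu,\qquad\chi=v^\top(I+H)^{-1}v .
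$$
The *effective dimension* is $d(\Omega)=\operatorname{df}(H)=\int\chi\,d\mu$. With $M=\operatorname{diag}(M_1,\dots,M_K)$, it also equals $\operatorname{df}(M^{1/2}(\Omega\otimes I)M^{1/2})$. It is therefore monotone in $\Omega$ and in $M$, and subadditive in $\Omega$.

For $U=(u_1,\dots,u_K)$, let
$$
\|U\|_\Omega^2=\sum_{j,k}(\Omega^{-1})_{jk}\langle u_j,u_k\rangle,\qquad
\mathcal K(U)=\int\mathrm{KL}\big(p_k(x)\,\|\,q(x;u_k)\big)\,d\mu .
$$

**On What a Mixing Protocol Learns:** The first theorem uses no prior and does not assume that the softmax model is correct.

**Theorem 1 (Oracle inequality).** *Consider a mixing protocol with covariance $\Omega$, and let $s\ge1$ satisfy $\max_k\Omega_{kk}\le s^2$. For arbitrary data distributions,*
$$
\mathbb E\mathcal G\le\frac4C\Big(\inf_U\big\{\mathcal K(U)+\|U\|_\Omega^2\big\}+(N-1)\mathcal D\Big)
$$
*holds with $\mathcal D=\frac54\log\det(I+H)$. If $p_{\min}=\min_np_{k,n}(x)$ is positive $\mu$-almost everywhere, it also holds with*
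$$
\mathcal D=\int\chi\,\log\frac{36Ns^2}{p_{\min}}\,d\mu .
$$

*Proof:* See Appendix A. ∎

**On the Best Achievable Regret:** Let $\Lambda=1+\log(36N^2s^2)+2s\sqrt{2\log N}$.

**Theorem 2 (Fundamental limit).** *In every $\Omega$-model,*
$$
\frac{d(\Omega)}{60Ns^2\,C}\ \le\ \mathcal G^\star\ \le\ \frac{4N\Lambda\,d(\Omega)}{C}.
$$
*Every mixing protocol with covariance $\Omega$ meets the upper bound.*

*Proof:* See Appendix B. ∎

Each communication pattern is thus optimal for the correlation (3), up to a factor depending only on $N$ and $s$. For one switch, this is a correlation that is the same for all pairs of BSs, unlike (2).

**On the Number of Switches:** For the converse we allow a much wider class than mixing protocols. Take two tier-$(\ell-1)$ cells inside one tier-$\ell$ cell, and match their BSs by translation. A scheme *respects the architecture* if, for every such pair of cells, exchanging the datasets of matched BSs exchanges their outputs in distribution.

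With equal sample sizes, this holds whenever the BSs run the same routine and interact through averages, or other symmetric statistics, within cells. For $L=1$ it covers FedSwitch as specified in [1], with its deep network, momentum, stagnation rule and gradual blending. It also covers all the baselines of [1].

**Theorem 3 (The price of $L$ switches).** *There are $c_1,c_2>0$, depending only on $N$ and $s$, such that the following hold for all $K=4^J$ and $1\le L\le J$.*

*(a) In every planar deployment, MultiSwitch satisfies*
$$
\mathbb E\mathcal G\le c_2\,L^2K^{1/(3L)}\,\mathcal G^\star .
$$

*(b) For every $L$-tier architecture there is a planar deployment, with equal sample sizes and $\mathcal G^\star>0$, in which every scheme that respects the architecture satisfies*
$$
\mathbb E\mathcal G\ge c_1\,K^{1/(3L)}\,\mathcal G^\star .
$$

*(c) There is a single planar deployment, with $\mathcal G^\star>0$, in which*
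$$
\mathbb E\mathcal G\ge c_1\,\frac{K^{1/(3L)}}{\log K}\,\mathcal G^\star
$$
*for every $L$-tier architecture and every data-independent schedule, started at zero, of gradient steps and mixing by linear combinations of $P_0,\dots,P_L$.*

*Proof:* See Appendices C and D. ∎

By (a) and (b), one switch costs $\Theta(K^{1/3})$, two cost $\Theta(K^{1/6})$, and $J$ cost $O(\log^2K)$. A loss of $(\log K)^{O(1)}$ requires order $\log K/\log\log K$ tiers, and that many suffice. Part (c) shows that, for gradient protocols, the loss persists when the cell sizes are tuned to the deployment.

The exponent has a simple interpretation. Suppose a feature is observed $\rho$ times per BS in a unit area. Sharing it over a square of side $h$ gives squared bias of order $h$ and variance of order $1/(\rho Kh^2)$. If two consecutive cell sides differ by a factor $\lambda$, then for some $\rho$ both miss the best tradeoff by a factor $\lambda^{2/3}$. With $L$ tiers, some $\lambda$ is at least $K^{1/(2L)}$.

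**Remark 1 (Scope).** The upper bounds concern full-batch training of a softmax layer on fixed features, and regret averaged over BSs. MultiSwitch uses $s$ and the correlation length. Applying the law (2) to classifier weights is a modeling assumption. The converse does not cover schemes that use individual BS positions, which can attain a constant ratio by Theorem 2. The constants are large, so the results are scaling laws rather than predictions for a handful of BSs.

## VI. Conclusions

When BS classifiers decorrelate with distance, no choice of switching time makes a single switch near-optimal across deployments. Shrinking the collaboration in $L$ stages reduces the worst-case loss to $K^{1/(3L)}$, up to a factor $O(L^2)$, and this exponent cannot be improved. Whether the factor $L^2$ can be removed remains open.

## Appendix A: Proof of Theorem 1

The Hessian of the cross-entropy in the logits is $\operatorname{diag}(q)-qq^\top\preceq\frac12I$. Hence softmax is $\frac12$-Lipschitz and $\mathcal L_k$ is convex and $(C_k/2)$-smooth. Also, the KL divergence between the predictions of two logit vectors $z,z'$ is at most $\frac14\|z-z'\|^2$.

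**Lemma 1.** *For fixed data and every $U$, with expectation over the protocol,*
$$
\mathbb E\Big[\mathcal L(\widehat W)+\tfrac12\|\widehat W-U\|_\Omega^2\Big]\le\mathcal L(U)+\tfrac12\|U\|_\Omega^2 .
$$

*Proof:* Write $[U]_B=\sum_{j,k}B_{jk}\langle u_j,u_k\rangle$. Let $W_t$ be the state after $t$ iterations without stopping. Convexity and smoothness give the usual one-step bound
$$
2\eta\big(\mathcal L(W_t)-\mathcal L(U)\big)\le[\Gamma_tW_{t-1}-U]_I-[W_t-U]_I .
$$
For $\gamma\in[0,1]$, convexity gives $\|\gamma w-u\|^2\le\gamma\|w-u\|^2+(1-\gamma)\|u\|^2$. In an eigenbasis of $\Gamma_t$, this yields
$$
[\Gamma_tW_{t-1}-U]_I\le[W_{t-1}-U]_{\Gamma_t}+[U]_{I-\Gamma_t}.
$$
Since $\Gamma_t$ is independent of $W_{t-1}$, taking expectations replaces it by $\bar\Gamma=\mathbb E\Gamma$ on the right.

Now sum over $t\ge1$ with weights $\varepsilon(1-\varepsilon)^{t-1}$. The sums converge because $\|W_t\|=O(t)$. We have
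$$
\sum_t\varepsilon(1-\varepsilon)^{t-1}\,\mathbb E[W_{t-1}-U]_{\bar\Gamma}=\varepsilon[U]_{\bar\Gamma}+(1-\varepsilon)\,\mathbb E[\widehat W-U]_{\bar\Gamma}.
$$
Therefore $2\eta\,\mathbb E(\mathcal L(\widehat W)-\mathcal L(U))\le[U]_B-\mathbb E[\widehat W-U]_B$, where $B=I-(1-\varepsilon)\bar\Gamma=\eta\Omega^{-1}$. ∎

The next lemma shows that truncating a quadratic does not spoil the determinant in a Gaussian integral.

**Lemma 2.** *Let $\nu$ be a finite measure on pairs $(v,z)$ with $\|v\|\le1$ and $z\in\mathbb R$. Let $B=\int vv^\top d\nu$ and $g\sim\mathcal N(0,I)$. Then*
$$
\mathbb E\exp\Big(-\int\min\{1,4(g^\top v-z)^2\}\,d\nu\Big)\le\det(I+B)^{-1/2}.
$$

*Proof:* Let $\Pi_t$ be a Poisson process with intensity $t\nu$, and let $B_t=\sum_{\Pi_t}vv^\top$. We use three standard facts about finite Poisson processes [19]: the Laplace functional, the derivative with respect to the intensity, and the Mecke formula.

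Since $1-\exp(-e^2u^2/2)\le\min\{1,4u^2\}$, the Laplace functional bounds the left side by
$$
\mathbb E\exp\Big(-\frac{e^2}2\sum_{\Pi_1}(g^\top v-z)^2\Big)\le\mathbb E\det(I+e^2B_1)^{-1/2}.
$$
The last step integrates over $g$ by completing the square.

Define $V(X)=\frac12\log\det(I+X)+\operatorname{df}(X)$. The weighted AM–GM inequality gives $(1+e^2u)/(1+u)\ge e^{2u/(1+u)}$ for $u\ge0$. Hence $\frac12\log\det(I+e^2X)\ge V(X)$, and it suffices to bound $F(1)$, where $F(t)=\mathbb Ee^{-V(B_t)}$.

Let $\alpha=v^\top(I+X)^{-1}v\in[0,1]$. Cauchy–Schwarz gives $v^\top(I+X)^{-2}v\ge\alpha^2$. By the rank-one update formulas,
$$
V(X+vv^\top)-V(X)=\tfrac12\log(1+\alpha)+\frac{v^\top(I+X)^{-2}v}{1+\alpha}\ \ge\ \frac\alpha2+\frac{\alpha^2}4\ \ge\ -\log\Big(1-\frac\alpha2\Big). \tag{5}
$$
Let $\tilde{\mathbb E}$ denote expectation reweighted by $e^{-V(B_t)}/F(t)$. Since $F'(t)=\int\mathbb E[e^{-V(B_t+vv^\top)}-e^{-V(B_t)}]\,d\nu$, inequality (5) gives
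$$
-F'(t)/F(t)\ge\tfrac12\operatorname{tr}\big(B\,\tilde{\mathbb E}(I+B_t)^{-1}\big).
$$
The Mecke formula and the monotonicity of $V$ give
$$
\tilde{\mathbb E}B_t=\frac t{F(t)}\int vv^\top\,\mathbb Ee^{-V(B_t+vv^\top)}\,d\nu\preceq tB .
$$
Matrix inversion is operator convex and decreasing, so $\tilde{\mathbb E}(I+B_t)^{-1}\succeq(I+tB)^{-1}$. Integrating over $t\in[0,1]$, with $F(0)=1$, gives $-\log F(1)\ge\frac12\log\det(I+B)$. ∎

Let $\mathcal L^\star$ be the training loss of the true probabilities $p_k$.

**Lemma 3.** *Let $\widehat W$ be any randomized estimator with finite second moment such that the rows of each $\hat w_k$ sum to zero. Then*
$$
C\,\mathbb E\mathcal G\le4\,\mathbb E\Big[\mathcal L(\widehat W)-\mathcal L^\star+\tfrac14\|\widehat W\|_\Omega^2\Big]+4(N-1)\mathcal D .
$$

*Proof:* Write $d=d(\Omega)$, and express the logits in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^N$. Each such $W$ then corresponds to a matrix $\Theta\in\mathbb R^{(N-1)\times Km}$ with logits $\Theta v$ and $\|\Theta\|=\|W\|_\Omega$. Let $q_\Theta$ be its prediction, and define
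$$
\operatorname{hel}(p,q)=1-\sum_n\sqrt{p_nq_n},\qquad\mathcal H(\Theta)=\int\operatorname{hel}(p,q_\Theta)\,d\mu .
$$

*1. Change of measure.* For fixed $\Theta$, independence of the samples gives $\mathbb Ee^{-(\mathcal L(\Theta)-\mathcal L^\star)/2}\le e^{-\mathcal H(\Theta)}$.

Let $Q_0$ have i.i.d. $\mathcal N(0,4)$ entries, and put $Z=\mathbb E_{Q_0}e^{-\mathcal H/2}$. Let $Q$ be centered at $\widehat\Theta$, with independent Gaussian rows of covariance $4(I+H)^{-1}$. Apply the Donsker–Varadhan inequality to $(\mathcal H-\mathcal L+\mathcal L^\star)/2$, and then Jensen's inequality over the data:
$$
\mathbb E\,\mathbb E_Q\mathcal H\le\mathbb E\big[\mathbb E_Q\mathcal L-\mathcal L^\star+2\,\mathrm{KL}(Q\|Q_0)\big]+2\log Z .
$$
Here $2\,\mathrm{KL}(Q\|Q_0)=\frac14\|\widehat\Theta\|^2+(N-1)(\log\det(I+H)-d)$. Moreover $\mathbb E_Q\|(\Theta-\widehat\Theta)v\|^2=4(N-1)\chi$, so smoothness gives $\mathbb E\,\mathbb E_Q\mathcal L\le\mathbb E\mathcal L(\widehat\Theta)+(N-1)d$. Therefore
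$$
\mathbb E\,\mathbb E_Q\mathcal H\le\mathbb E\big[\mathcal L(\widehat\Theta)-\mathcal L^\star+\tfrac14\|\widehat\Theta\|^2\big]+(N-1)\log\det(I+H)+2\log Z. \tag{6}
$$

*2. From Hellinger distance to regret.* Probability vectors satisfy $\|p-q\|^2\le2\,\mathrm{TV}(p,q)^2\le4\operatorname{hel}(p,q)$. By the equality case of (1) and the Lipschitz bound on softmax,
$$
C\mathcal G\le\mathbb E_Q\int\big(\|p-q_\Theta\|^2+\|q_\Theta-q_{\widehat\Theta}\|^2\big)d\mu\le4\,\mathbb E_Q\mathcal H+(N-1)d. \tag{7}
$$
Since $Z\le1$ and $d\le\log\det(I+H)$, this proves the lemma for the first choice of $\mathcal D$.

*3. Bounding $Z$.* Suppose that $p_{\min}>0$ and that the second choice of $\mathcal D$ is finite. Put $\xi_n=\log(q_n/p_n)$. Since $(e^{u/2}-1)^2\ge\frac17\min\{1,u^2\}$,
$$
\operatorname{hel}(p,q)=\tfrac12\sum_np_n(e^{\xi_n/2}-1)^2\ge\frac{p_{\min}}{14}\min\{1,\|\xi\|^2\}.
$$
The projection of $\xi$ on $\mathbf 1^\perp$ has coordinates $\theta_j^\top v-z_j$. Here $\theta_j$ are the rows of $\Theta$ and $z_j$ are the coordinates of the projection of $\log p$. Writing $\theta_j=2g_j$ and using $s\ge1$,
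$$
\frac{\mathcal H(\Theta)}2\ge\sum_{j=1}^{N-1}\int\frac{p_{\min}}{28N}\min\Big\{1,\,4\Big(g_j^\top\frac vs-\frac{z_j}{2s}\Big)^2\Big\}\,d\mu .
$$
Under $Q_0$ the $g_j$ are independent standard Gaussians, and $\|v/s\|\le1$. Let $\omega=p_{\min}/(28Ns^2)$ and $f(t)=\log\det(I+\int\omega^tvv^\top d\mu)$. Lemma 2 gives $2\log Z\le-(N-1)f(1)$.

By the Cauchy–Binet formula, $e^{f(t)}$ is a positive mixture of exponentials in $t$, so $f$ is convex. Its right derivative at zero is $\int\chi\log\omega\,d\mu$, by dominated convergence. Hence
$$
(N-1)\log\det(I+H)+2\log Z\le(N-1)\big(f(0)-f(1)\big)\le(N-1)\int\chi\log\frac1\omega\,d\mu .
$$
Insert this in (6) and (7), and use $d=\int\chi\,d\mu$ and $28e^{1/4}<36$. ∎

To prove Theorem 1, note that gradient steps and mixing preserve the property that the rows sum to zero. Since $\frac14\|\widehat W\|_\Omega^2\le\frac12\|\widehat W-U\|_\Omega^2+\frac12\|U\|_\Omega^2$, Lemma 1 bounds the expectation in Lemma 3 by
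$$
\mathbb E[\mathcal L(U)-\mathcal L^\star]+\|U\|_\Omega^2=\mathcal K(U)+\|U\|_\Omega^2 .\qquad∎
$$

## Appendix B: Proof of Theorem 2

In the $\Omega$-model, the true logits are $\Theta^\star v$, where $\Theta^\star\in\mathbb R^{N\times Km}$ has i.i.d. standard Gaussian entries.

*Upper bound.* Apply Theorem 1 conditionally on $\Theta^\star$, with $U$ corresponding to $\Theta^\star H(I+H)^{-1}$. Then
$$
\mathbb E\big[\mathcal K(U)+\|U\|_\Omega^2\big]\le N\operatorname{tr}\big[(\tfrac14H+H^2)(I+H)^{-2}\big]\le Nd(\Omega).
$$
At each $(k,x)$ the logits are i.i.d. Gaussians with variance at most $s^2$. Their expected range is at most $2s\sqrt{2\log N}$, so
$$
\mathbb E\log(1/p_{\min})\le\log N+2s\sqrt{2\log N}. \tag{8}
$$
Thus $\mathbb E\mathcal D\le(\Lambda-1)d(\Omega)$, which gives the bound. A protocol with covariance $\Omega$ exists by Sec. III.

*Lower bound.* Fix $(k,x)$ and $n$, and let $u=(I+H)^{-1}v$. Let $\partial$ denote the derivative with respect to row $n$ of $\Theta^\star$ in direction $u$. Applied to the joint log-density of $\Theta^\star$ and the data, it gives
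$$
T=-u^\top\theta_n^\star+\sum_i\big(\mathbf 1\{y_i=n\}-p_{k_i,n}(x_i)\big)\,u^\top v_i ,
$$
where $i$ runs over all training samples. The terms are uncorrelated, so $\mathbb ET^2\le u^\top(I+H)u=\chi$.

For any scheme, integration by parts gives $\mathbb E[(\hat q_{k,n}-p_{k,n})T]=\mathbb E\,\partial p_{k,n}=\gamma\chi$, where $\gamma=\mathbb E[p_{k,n}(1-p_{k,n})]$. By Cauchy–Schwarz,
$$
\mathbb E(\hat q_{k,n}-p_{k,n})^2\ge\gamma^2\chi .
$$

It remains to bound $\gamma=\gamma(\sigma)$, where $\sigma=\|v\|\le s$. With $g_n$ i.i.d. standard Gaussian, let $f(\sigma)=\mathbb E\log\sum_ne^{\sigma g_n}\le\log N+\sigma^2/2$. By symmetry and Jensen's inequality,
$$
\gamma(\sigma)=(N-1)\,\mathbb E[p_{k,1}p_{k,2}]\ge(N-1)e^{-2f(\sigma)}\ge(N-1)N^{-2}e^{-\sigma^2}.
$$
Gaussian integration by parts gives $f'(\sigma)=N\sigma\gamma(\sigma)$. Since $f$ is convex, $\sigma\gamma(\sigma)\ge\gamma(1)$ for $\sigma\ge1$. Hence $\gamma\ge(N-1)/(eN^2s)\ge1/(2eNs)$ for all $\sigma\le s$.

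By (1), $C\,\mathbb E\mathcal G\ge d(\Omega)/(8e^2Ns^2)$, and $8e^2<60$. ∎

## Appendix C: Proof of Theorem 3(a)

Let $\Omega$ be given by (2). For a tiling of the plane by squares $A$ of side $h$, put
$$
M_A=\sum_{k:\,r_k\in A}M_k,\qquad S(a,h)=\sum_A\operatorname{df}(aM_A).
$$
For the tiling of tier $\ell$, we have $d(a\,b_\ell^2P_\ell)=S(a,h_\ell)$, because the matrices involved have the same nonzero eigenvalues. In this appendix, $c$ and $c'$ denote absolute constants that may change from line to line.

**Lemma 4.** *For every such tiling, $S(a(h),h)\le c\,d(\Omega)$.*

*Proof:* First let $h\le1$. The Fourier transform of $e^{-\|r\|}$ on $\mathbb R^2$ is $2\pi(1+\|\xi\|^2)^{-3/2}$. For $\alpha\in\mathbb R^K$ and smooth compactly supported $f$, Cauchy–Schwarz in the Fourier domain gives
$$
\Big(\sum_k\alpha_kf(r_k)\Big)^2\le\frac{c\,\alpha^\top\Omega\alpha}{s^2}\int(1+\|\xi\|^2)^{3/2}|\hat f|^2d\xi\le\frac{c\,\alpha^\top\Omega\alpha}{s^2h^3}\,\big\|(1-h^2\nabla^2)f\big\|_{L^2}^2 .
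$$
The second step uses $(1+\|\xi\|^2)^{3/2}\le h^{-3}(1+h^2\|\xi\|^2)^2$.

Split the tiles into four classes by the parities of their row and column, and fix one class. Fix a smooth $\psi$ that equals one on $[-\frac12,\frac12]^2$ and is supported in $(-1,1)^2$. For a tile $A$ of the class, with center $r_A$, let $\psi_A(r)=\psi((r-r_A)/h)$.

These functions have disjoint supports. So $f=\sum_A\beta_A\psi_A$ satisfies $\|(1-h^2\nabla^2)f\|_{L^2}^2=ch^2\sum_A\beta_A^2$. Regard $\psi_A$ as the vector of its values at the BSs. Maximizing over unit vectors $\beta$ gives
$$
\Omega\succeq c's^2h\sum_A\psi_A\psi_A^\top,\qquad 0<c'\le1 .
$$

Now set $M_k=0$ for BSs outside the tiles of the class, which can only decrease $d$. On the remaining BSs, $\psi_A$ is the indicator of $A$. Hence
$$
d(\Omega)\ge\sum_A\operatorname{df}(c's^2hM_A)\ge c'\sum_A\operatorname{df}(s^2hM_A).
$$
Summing over the four classes proves the claim for $h\le1$.

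If $h>1$, cut each tile into squares of side $h'=h/\lceil h\rceil\in(\frac12,1]$. Subadditivity and concavity give $S(s^2,h)\le S(s^2,h')\le2S(a(h'),h')$. ∎

*1. The cost of one tier.* Fix $\ell<L$. Let $\lambda=b_{\ell+1}/b_\ell\le2K^{1/(2L)}$ and $u=\lceil\lambda^{1/3}\rceil$, so that $u^2\le7K^{1/(3L)}$. Group the tiles of tier $\ell$ into $u\times u$ blocks. We have $a_\ell\le a(u^3h_\ell)\le u^2a(uh_\ell)$. Concavity of df within each block and Lemma 4 give
$$
S(a_\ell,h_\ell)\le u^2S(a_\ell/u^2,uh_\ell)\le u^2S\big(a(uh_\ell),uh_\ell\big)\le c\,K^{1/(3L)}d(\Omega).
$$
For $\ell=L$, apply Lemma 4 to a tiling with one tile of side at least one that contains every BS. This gives $S(a_L,h_L)\le c\,d(\Omega)$. By (4) and subadditivity,
$$
d(\Omega_{\rm MS})\le\Sigma:=\sum_{\ell=0}^LS(a_\ell,h_\ell)\le c\,L\,K^{1/(3L)}d(\Omega). \tag{9}
$$

*2. A comparator.* Choose a representative BS in every cell. For a cell $A$ of tier $\ell<L$, let $\Delta_A$ be the true model of its representative minus that of its parent's representative. For the top cell, let $\Delta_A$ be the true model of its representative. Then $w_k^\star=\sum_{A\ni k}\Delta_A$, with one term per tier. By (2), the entries of each tier-$\ell$ increment $\Delta_A$ are i.i.d. centered Gaussians with variance at most $3a_\ell$.

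For $A$ in tier $\ell$, put $G_A=a_\ell M_A$ and $U_A=\Delta_AG_A(I+G_A)^{-1}$. Let $u_k=\sum_{A\ni k}U_A$. By (4), $\Omega_{\rm MS}=BB^\top$, where $B$ has columns $\sqrt{a_\ell}\,\mathbf 1_A$. Since $B^\top(BB^\top)^{-1}B\preceq I$,
$$
\mathbb E\|U\|^2_{\Omega_{\rm MS}}\le\sum_{\ell,A}\frac{\mathbb E\|U_A\|^2}{a_\ell}\le3N\sum_{\ell,A}\operatorname{tr}G_A^2(I+G_A)^{-2}.
$$
By Cauchy–Schwarz over the $L+1$ tiers,
$$
\mathbb E\mathcal K(U)\le\frac{L+1}4\sum_{\ell,A}\mathbb E\big\|(\Delta_A-U_A)M_A^{1/2}\big\|^2\le\frac{3N(L+1)}4\sum_{\ell,A}\operatorname{tr}G_A(I+G_A)^{-2}.
$$
The two bounds sum to at most $3N(L+1)\Sigma$.

*3. Conclusion.* The diagonal of $\Omega_{\rm MS}$ is at most $(L+1)s^2$. Apply Theorem 1 with this value in place of $s^2$, conditionally on the true models. By (8) and (9), $\mathbb E\mathcal D\le(\Lambda+\log(L+1))\Sigma$. Therefore
$$
C\,\mathbb E\mathcal G\le c\,N(L+\Lambda)\,L\,K^{1/(3L)}\,d(\Omega).
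$$
Theorem 2 gives $d(\Omega)\le60Ns^2C\mathcal G^\star$, which completes the proof. ∎

## Appendix D: Proof of Theorem 3(b) and (c)

Here $c>0$ depends only on $N$ and $s$, and may change from line to line. Place the BSs at the centers of a grid with $h_0=K^{-1/2}$, so that the area is a unit square.

*1. A scalar deployment.* Given $\rho\ge1/K$, let $m=1$, $x\in\{0,1\}$ and $\phi(x)=x$. Give all BSs the same sample size $C_k\ge\rho$, and let $\Pr(x=1)=\rho/C_k$. Then $d(\Omega)=\operatorname{df}(\rho\Omega)$.

Cut the area into $u^2$ equal squares, where $u=\lceil(\rho K)^{1/3}\rceil$, and choose a BS in each nonempty square. Write a $\mathcal N(0,\Omega)$ vector as its value at the chosen BS plus a remainder. This shows $\Omega\preceq2\Omega_1+2\Omega_2$, where $\Omega_1$ has rank at most $u^2$ and $\Omega_2$ has diagonal at most $3s^2/u$. Hence
$$
d(\Omega)\le u^2+6s^2\rho K/u\le10s^2(\rho K)^{2/3}. \tag{10}
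$$

*2. Choosing $\rho$.* Every architecture has a tier $\ell$ with $\lambda=b_\ell/b_{\ell-1}\ge K^{1/(2L)}$. Let $h=h_\ell\le1$ and
$$
\rho=\frac1{b_{\ell-1}^2h},\qquad\text{so that}\qquad\rho K=\frac{\lambda^2}{h^3}\ge1 .
$$
The ratio $\lambda$ is even. Inside each tier-$\ell$ cell, pair each tier-$(\ell-1)$ cell $A$ of the left half with its translate $A'$ by $h/2$. Write $k'$ for the translate of $k\in A$.

*3. Paired cells are hard to tell apart.* Fix a pair of cells and condition on the true models. Let $\mathbb P$ be the law of the data, and let $\mathbb P'$ be its law after exchanging $A$ and $A'$. With probabilities evaluated at $x=1$,
$$
\kappa:=\mathrm{KL}(\mathbb P\|\mathbb P')=\rho\sum_{k\in A}\langle p_k-p_{k'},w_k^\star-w_{k'}^\star\rangle\le\frac\rho2\sum_{k\in A}\|w_k^\star-w_{k'}^\star\|^2 .
$$
Each entry of $w_k^\star-w_{k'}^\star$ has variance $2s^2(1-e^{-h/2})\in[h/2,\,s^2h]$. Hence $\mathbb E\kappa\le Ns^2/2$.

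Fix $k\in A$, and write $p=p_{k,1}(1)$ and $p'=p_{k',1}(1)$. The scheme respects the architecture, so $\hat q_{k',1}$ under $\mathbb P$ has the law of $\hat q_{k,1}$ under $\mathbb P'$. We use $(q-p)^2+(q-p')^2\ge\frac12(p-p')^2$ and the Bretagnolle–Huber bound $\int\min\{d\mathbb P,d\mathbb P'\}\ge\frac12e^{-\kappa}$ [20, Lemma 2.6]. They give
$$
\mathbb E_{\mathbb P}\big[(\hat q_{k,1}-p)^2+(\hat q_{k',1}-p')^2\big]\ge\tfrac14(p-p')^2e^{-\kappa}. \tag{11}
$$

*4. Paired BSs need different answers.* Let $\beta$ and $\beta'$ be the log-odds of $p$ and $p'$. Their absolute means are bounded in terms of $N$ and $s$. The logistic function has derivative at least $\frac14e^{-|z|}$ at $z$, so
$$
|p-p'|\ge\tfrac14|\beta-\beta'|\,e^{-|\beta|-|\beta'|}.
$$
The difference $\beta-\beta'$ is the first entry of $w_k^\star-w_{k'}^\star$ plus an independent term. Shifting a centered Gaussian makes its absolute value stochastically larger. So, with $g$ standard Gaussian,
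$$
\mathbb E\log(\beta-\beta')^2\ge\log(h/2)+\mathbb E\log g^2 .
$$
Jensen's inequality now gives
$$
\mathbb E\big[(p-p')^2e^{-\kappa}\big]\ge\exp\big(\mathbb E\log(p-p')^2-\mathbb E\kappa\big)\ge c\,h .
$$
Sum (11) over the $K/2$ matched pairs and use (1):
$$
C\,\mathbb E\mathcal G\ge c\,\rho Kh=c\,\lambda^{2/3}(\rho K)^{2/3}. \tag{12}
$$
By Theorem 2 and (10), $0<C\mathcal G^\star\le40N\Lambda s^2(\rho K)^{2/3}$. Since $\lambda^{2/3}\ge K^{1/(3L)}$, part (b) follows.

*5. One deployment for all architectures.* The value $\rho K=K^{3/2}/(b_{\ell-1}^2b_\ell)$ of step 2 always equals $2^i$ for some $0\le i\le3J$. For each such $i$, create a block of $m_i=\lceil K2^{-2i/3}\rceil$ feature coordinates.

Let $\phi(x)$ be either zero or a coordinate vector $e_j$. Take the common sample size large enough that each coordinate of block $i$ can be given an expected count of $2^i/K$ at each BS. The effective dimension is additive over coordinates, and $2^{2i/3}\le K$. So (10) gives
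$$
d(\Omega)\le20s^2K(3J+1).
$$

The loss separates over the columns of the models. Under a schedule as in (c), column $j$ of the output therefore depends only on the samples with $\phi(x)=e_j$. It defines a scheme for the scalar deployment that respects the architecture.

Apply (12) to each coordinate of the block selected by that architecture in step 2:
$$
C\,\mathbb E\mathcal G\ge c\,m_i\,\lambda^{2/3}\,2^{2i/3}\ge c\,K\cdot K^{1/(3L)}.
$$
Comparing with the upper bound of Theorem 2 proves (c). ∎
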